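# Exact Convergence of Growing and Pruned Multi-Hyperplane Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

The Growing Adaptive Multi-hyperplane Machine (GAMM) is trained by stochastic gradient descent (SGD) while hyperplanes are duplicated and pruned. Its known regret bound contains a term that does not vanish with the number of iterations $T$, and so does the bound for pruning alone. We show that, under uniform sampling, pruning has no asymptotic cost if the pruning constant is below the pruning period times the smallest input norm. If the duplication probability also decays geometrically with time, GAMM converges almost surely to the exact solution of its convex training problem, with average regret $(4\ln T+O(1))/(\lambda T)$. The threshold on the pruning constant is sharp. For arbitrary data orders we give explicit bounds and show that their constant terms are unavoidable. In particular, reducing the duplication probability only after each duplication leaves an error that does not shrink with the initial probability, so the published bound fails for some parameters. Finally, a change of learning rate makes the regret vanish for every order and all parameters.

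## 1. Introduction

Kernel Support Vector Machines (SVMs) are accurate but expensive on large data sets, while linear SVMs are cheap but can represent little. The Multi-hyperplane Machine (MM) of Aiolli & Sperduti (2005) lies between them, giving each class several linear scores. Wang et al. (2011) trained it with SGD in the style of Pegasos (Shalev-Shwartz et al., 2007) and controlled its size by pruning small weights. This is the Adaptive MM (AMM). Djuric et al. (2020) added random duplication of weights and called the result Growing AMM (GAMM).

Without pruning and duplication, SGD has average regret $O(\ln T/T)$ (Hazan et al., 2007). The existing analyses treat the two operations as errors in the gradient, and pay with a term that never vanishes (Wang et al., 2011; Djuric et al., 2020). Similar terms appear for budgeted SGD (Wang et al., 2012) and for biased gradients in general (Ajalloeian & Stich, 2020). Langford et al. (2009) noted the lack of a guarantee for periodically rounding small weights to zero. They analyzed a softer truncation, at the price of an added penalty. More recently, Zhou & Lin (2026) studied how hard thresholding keeps useful coordinates out of the model, and responded by adapting the thresholding schedule. We know of no result showing that periodic pruning, with a threshold proportional to the learning rate, preserves the exact solution of a non-smooth problem.

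In this paper we prove such a result for AMM and GAMM. A useful weight may be deleted many times, but a favorable run of examples eventually carries it past the threshold. The difficulty is that the loss couples the weights, so several may have to escape together. We show that they do, and that the probability of deleting a useful weight at iteration $T$ is exponentially small in $T$. We then bound the regret when the assumptions of this result fail, and give lower bounds showing that a constant term must then remain.

## 2. Preliminaries and background

In this section we define the training problem and the algorithm, and recall the bound to be improved.

### 2.1. Multi-hyperplane Machines

The training set is $\{(x_i,y_i)\}_{i=1}^N$, with $x_i\in\mathbb R^D$, $\|x_i\|\le1$, and at least two possible classes. Each class owns infinitely many *slots*. A model $W$ has a column $w_j$ for every slot $j$, and only finitely many columns are non-zero. Matrix norms and inner products are those of Frobenius. The *score* of column $j$ on $x$ is $w_j^\top x$.

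An assignment $z$ gives example $i$ a slot $j_i$ of class $y_i$. For fixed $z$, the training problem is to minimize

$$L(W)=\frac1N\sum_{i=1}^N L_i(W),\qquad L_i(W)=\frac\lambda2\|W\|^2+l_i(W),\tag{1}$$

where

$$l_i(W)=\max\Big(0,\;1+\max_{j\text{ not of class }y_i}w_j^\top x_i-w_{j_i}^\top x_i\Big).$$

The inner maximum is non-negative, because every class has zero columns. Let $A=\{j_1,\dots,j_N\}$ and $b=|A|$. Setting the columns outside $A$ to zero increases no $l_i$. Hence (1) has a unique solution $W^*$, and it is supported on $A$.

### 2.2. Growing AMM

Let $W_t$ be the model after $t$ iterations, with $W_0=0$, and put $V_t=\lambda tW_t$. Iteration $t$ uses example $i_t$ and learning rate $1/(\lambda t)$. It can be written as

$$V_t=V_{t-1}+U_t+C_t-P_t.\tag{2}$$

**Gradient step.** If $l_{i_t}(W_{t-1})=0$, then $U_t=0$. Otherwise $U_t$ has $x_{i_t}$ in column $j_{i_t}$ and $-x_{i_t}$ in a wrong-class column of highest score. We say that the latter column is *pushed*. A pushed column always has non-negative score.

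**Duplication.** If the loss is positive, then with probability $q_t$ the matrix $C_t$ copies column $j_{i_t}$ of $V_{t-1}$ to a zero slot of the same class outside $A$. Otherwise $C_t=0$. We consider two schedules with parameters $p\in[0,1]$ and $\beta\in(0,1)$.

- In the *per-copy* schedule of Djuric et al. (2020, Algorithm 1), $q_t$ starts at $p$ and is multiplied by $\beta$ after each duplication.
- In the *per-iteration* schedule, $q_t=p\beta^{t-1}$. The expected number of copies is then at most $p/(1-\beta)$.

AMM is the case $p=0$.

**Pruning.** Whenever $t\ge2$ is a multiple of a period $k\ge1$, whole columns are deleted from the updated model. Their joint norm is at most $c/((t-1)\lambda)$, where $c\ge0$ is the pruning constant. Thus $\|P_t\|\le ct/(t-1)\le2c$ at these iterations, and $P_t=0$ at all others. The *greedy rule* of AMM and GAMM deletes as many columns as possible, smallest first. Our upper bounds hold for every deletion rule within this budget and every way of breaking ties, provided that neither looks into the future.

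The average regret is

$$R_T=\frac1T\sum_{t=1}^T\big(L_{i_t}(W_{t-1})-L_{i_t}(W^*)\big).$$

Theorem 2 of Djuric et al. (2020) gives for it the bound

$$\frac{(2+c)^2\big(2+\frac p{1-\beta}\big)}{\lambda}+\frac{(2+c)^2\big(2+\frac p{1-\beta}\big)^2}{2T\lambda}\Big(\frac{p(2\beta+3)}{(1-\beta)^2}+\ln T+1\Big).\tag{3}$$

The first term is at least $8/\lambda$, whereas the zero model has regret at most $1$.

## 3. Exact convergence of GAMM

Let $\rho=\min_i\|x_i\|$. We call an iteration *harmful* if it deletes a column that is non-zero in $W^*$. The following theorem is our main result.

**Theorem 1.** *Let $i_1,i_2,\dots$ be drawn independently and uniformly from $\{1,\dots,N\}$, and let $c<k\rho$.*

*(a) Suppose that no duplication takes place after a fixed iteration $t_0$, as is the case for AMM. There is a constant $K$ such that, for all $T\ge1$,*

$$\mathbb P(\text{iteration }T\text{ is harmful})\le Ke^{-T/K},$$

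$$\mathbb E R_T\le\frac{4\ln T+K}{\lambda T},\qquad \mathbb E\|W_T-W^*\|^2\le\frac{8T+K}{\lambda^2T^2}.$$

*(b) Under the per-iteration schedule, with any $p$ and $\beta$, the following holds almost surely. Only finitely many iterations are harmful, $W_T\to W^*$, and there is a finite random $K$ such that*

$$R_T\le\frac{4\ln T+K}{\lambda T}\qquad\text{for all }T\ge1.$$

The proof is in Appendix B. The constant term of (3) is gone, and the leading coefficient no longer involves $c$, $p$ or $\beta$. No smoothness, separability or general position of the data is assumed. For unit-norm inputs and the value $c=50$ used by Djuric et al. (2020), any period $k>50$ suffices.

In part (a), $K$ depends on the data, $z$, $\lambda$, $c$, $k$ and $t_0$. It comes from a compactness argument and may be very large. The bounds of the next section are explicit and do not depend on the data.

## 4. GAMM under arbitrary data orders

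### 4.1. Upper and lower bounds

Let $\omega=\min(\sqrt2/\lambda,\,1/\sqrt\lambda)$.

**Theorem 2.** *For every sequence of examples and all $c$, $k$, $p$, $\beta$ and $T$,*

$$\mathbb ER_T\le\frac{c\,\omega}{k}+\frac{\mu}{2\lambda}+\Big(\frac4\lambda+c\,\omega\Big)\frac{1+\ln T}{T}.\tag{4}$$

*Here $\mu=1/(1-\beta)$ for the per-copy schedule, $\mu=p\beta/((1-\beta)^2T)$ for the per-iteration schedule, and $\mu=0$ if $p=0$.*

The proof is in Appendix C. Under the per-iteration schedule, (4) is smaller than (3) for all parameters. Under the per-copy schedule it is smaller whenever $p\ge1/8$. At $c=50$, $p=0.2$ and $\beta=0.99$, the constant term falls from $59{,}488/\lambda$ to at most $(50+71/k)/\lambda$.

The next theorem shows that both constant terms in (4) are needed, and that the hypotheses of Theorem 1 cannot be dropped.

**Theorem 3.** *Let $\sigma=\min(1,\sqrt{\lambda/2})$, and let pruning be greedy.*

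*(a) Under the per-copy schedule with $p>0$ and $2c<k\sigma$, there is a training set with one example, of norm $\sigma$, for which*

$$\liminf_{T\to\infty}\mathbb ER_T\ge\frac{\sigma^2\beta}{4\lambda(1-\beta)}.$$

*(b) If $p=0$ and $0<2c<k\sigma$, then for arbitrarily large $T$ there are training sets with $N=T$ on which the order $i_t=t$ gives $R_T\ge c\,\omega/(8k)-o(1)$.*

*(c) If $p=0$, $0<\rho\le\sigma$ and $c\ge\rho\sqrt{k^2+k}$, there is a training set with one example, of norm $\rho$, for which $R_T\to\rho^2/(2\lambda)$. For a suitable non-greedy rule, $c\ge k\rho$ suffices.*

The proof is in Appendix D. By (c), the condition $c<k\rho$ is exactly sharp for the class of rules in Theorem 1. For the greedy rule, $k$ cannot be replaced by $k+\frac12$. By (b), the pruning term of (4) is tight within a factor of $8$ in the stated range. By (a), the duplication term is tight within a factor of $2/\beta$ when $\lambda\ge2$. We have not determined its exact dependence on $\lambda$ for small $\lambda$.

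The lower bound in (a) does not involve $p$. The reason is that the per-copy schedule keeps duplicating at a rate of order $1/((1-\beta)t)$, whatever its starting value. For $\lambda=2$, $c=0$, $p=0.01$ and $\beta=0.99$, the limiting expected regret is at least $24.75/\lambda$, while (3) tends to $12/\lambda$. Thus (3) does not hold for all parameters under the per-copy schedule. It also follows that Theorem 1 cannot be extended to that schedule.

### 4.2. A slower decay of the learning rate

One can keep the original duplication and pruning rules and still obtain vanishing regret, at a slower rate.

**Theorem 4.** *Run GAMM with the per-copy schedule and the pruning budget $c/((t-1)\lambda)$, but with learning rate $1/(\lambda\sqrt t)$. For every sequence of examples and all parameters,*

$$\mathbb ER_T\le\frac1{\sqrt T}\Big(\frac{17}{2\lambda}+\frac{4c\,\omega}{k}+\frac{\ln T}{2\lambda(1-\beta)}\Big).$$

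The proof is in Appendix C.

### 4.3. Online GAMM

Online GAMM assigns each arriving example to the highest-scoring slot of its class, so a copy may later become an assigned column. Let $W^*$ solve (1) for the examples seen and the assignments actually made. Theorems 2 and 4 then hold with the contribution of duplication multiplied by $3$, as shown in Appendix C. Theorem 1, like (3), concerns a fixed assignment.

## 5. Conclusion

We showed that periodic pruning below a sharp threshold does not prevent SGD from reaching the exact solution of the MM training problem under uniform sampling. The regret then has the same order as without pruning. Duplication is also asymptotically free if its probability decays geometrically with time, but not if it decays with the number of copies. It remains open to find the true size of the constant in Theorem 1, and to obtain an analogue for the non-convex objective of online GAMM.

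## Appendix A. Two basic lemmas

Consider a learning rate $1/(\lambda\theta_t)$, where $\theta_t=t$ or $\theta_t=\sqrt t$. The update is

$$W_t=\Big(1-\frac1{\theta_t}\Big)W_{t-1}+\frac{U_t+C_t-P_t}{\lambda\theta_t}.$$

Here $C_t$ holds $\lambda(\theta_t-1)$ times the copied column of $W_{t-1}$, and $P_t$ holds $\lambda\theta_t$ times the deleted columns. For $\theta_t=t$ this is (2). By induction, every column of $W_t$ has norm at most $1/\lambda$. In particular, $\|C_t\|\le\theta_t-1$.

The first lemma refines the telescoping argument of Hazan et al. (2007). As in Langford et al. (2009), the comparator is charged only on the coordinates affected by pruning.

**Lemma 1.** *On every run, for every model $Z$,*

$$\sum_{t=1}^T\big(L_{i_t}(W_{t-1})-L_{i_t}(Z)\big)\le\sum_{t=1}^T\Big(\frac4{\lambda\theta_t}+\langle P_t-C_t,Z\rangle+\frac{\|C_t\|}{2\lambda}\Big).$$

*Proof.* The matrix $\nabla_t=\lambda W_{t-1}-U_t$ is a subgradient of $L_{i_t}$ at $W_{t-1}$. With $W'=W_{t-1}-\nabla_t/(\lambda\theta_t)$, strong convexity gives

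$$L_{i_t}(W_{t-1})-L_{i_t}(Z)\le\frac{\lambda(\theta_t-1)}2\|W_{t-1}-Z\|^2-\frac{\lambda\theta_t}2\|W'-Z\|^2+\frac{\|\nabla_t\|^2}{2\lambda\theta_t}.$$

Duplication fills a zero column of $W'$, and pruning removes whole columns. Therefore

$$\frac{\lambda\theta_t}2\big(\|W_t-Z\|^2-\|W'-Z\|^2\big)=\frac{\|C_t\|^2-\|P_t\|^2}{2\lambda\theta_t}+\langle P_t-C_t,Z\rangle.$$

Since $\theta_t-1\le\theta_{t-1}$ and $\theta_0=0$, the distances telescope. The left side of the lemma is thus at most

$$\sum_{t=1}^T\Big(\frac{\|\nabla_t\|^2+\|C_t\|^2}{2\lambda\theta_t}+\langle P_t-C_t,Z\rangle\Big).$$

Let $m_t$ be the sum of the column norms of $\lambda W_t$. Each of these norms is at most $1$, so $\|\nabla_t\|^2\le m_{t-1}+4+2$. Also,

$$m_t\le(1-1/\theta_t)m_{t-1}+(2+\|C_t\|)/\theta_t,$$

and summing gives $\sum_t m_{t-1}/\theta_t\le\sum_t(2+\|C_t\|)/\theta_t$. Hence $\sum_t\|\nabla_t\|^2/\theta_t\le\sum_t(8+\|C_t\|)/\theta_t$. The lemma follows from $\|C_t\|+\|C_t\|^2\le\theta_t\|C_t\|$. □

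Let $\mathcal S$ be the space of models supported on $A$. On $\mathcal S$, the loss $l_i$ is the maximum of the affine *pieces*

$$0,\qquad 1-w_{j_i}^\top x_i,\qquad 1+w_j^\top x_i-w_{j_i}^\top x_i\quad(j\in A\text{ not of class }y_i).\tag{5}$$

We write a piece as $a-\langle U,W\rangle$ with $a\in\{0,1\}$. It is *active* at $W$ if it equals $l_i(W)$.

**Lemma 2.** *We have $\|W^*\|\le\omega$, and every column of $W^*$ has norm at most $1/\lambda$.*

*Proof.* By optimality, $\lambda W^*$ is a convex combination of matrices $U$ from pieces active at $W^*$. Each such $U$ has norm at most $\sqrt2$ and columns of norm at most $1$. Each also satisfies $\langle U,W^*\rangle\le1$, because the losses are non-negative. Hence $\lambda\|W^*\|^2\le1$. □

## Appendix B. Proof of Theorem 1

We assume the hypotheses of part (a) until the last paragraph. A bar denotes restriction to the columns in $A$, and $\mathbb E_t$ is expectation given the first $t$ iterations.

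We show that, away from $W^*$, the objective decreases in expectation over a bounded, state-dependent number of iterations. Drift conditions of this kind are classical (Hajek, 1982; Meyn & Tweedie, 1994). The work lies in establishing one in the presence of pruning.

### B.1. Unassigned columns

We use the perceptron cycling theorem (Block & Levin, 1970). It states that for every finite $F\subset\mathbb R^D$ there is $B_0$ with the following property. If $v_{m+1}=v_m+u_m$ with $u_m\in F$ and $v_m^\top u_m\le0$ for all $m$, then $\|v_m\|\le\|v_0\|+B_0$ for all $m$.

Every column of $V_{t_0}$ has norm at most $t_0$. Afterwards, a column $v$ outside $A$ is only reset to zero, or replaced by $v-x_i$ when $v^\top x_i\ge0$. Taking $F=\{-x_1,\dots,-x_N\}$, we see that its norm never exceeds $B=t_0+B_0$.

Iteration $s$ *selects* a piece in (5) whose matrix is $\bar U_s$. This is the first piece if the loss is zero, the second if the pushed column is outside $A$, and one of the third kind otherwise. For $s>\max(t_0,1)$, the value of the selected piece at $\bar W_{s-1}$ is at least

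$$l_{i_s}(W_{s-1})-\frac B{\lambda(s-1)}\ge l_{i_s}(\bar W_{s-1})-\frac B{\lambda(s-1)}.\tag{6}$$

From (2) we also have

$$\|\bar W_s-\bar W_{s-1}\|\le K_0/s,\qquad K_0=(\sqrt b+\sqrt2+2c)/\lambda.\tag{7}$$

### B.2. Dynamics near a non-optimal model

Fix $W^\circ\in\mathcal S\setminus\{W^*\}$, and let $J$ be the set of its non-zero columns. For $Y\in\mathcal S$ define

$$f_i(Y)=\max_U\langle\lambda W^\circ-U,Y\rangle,\qquad f=\frac1N\sum_i f_i,$$

where $U$ ranges over the pieces of $l_i$ active at $W^\circ$. These functions are maxima of finitely many linear forms, and they are $G$-Lipschitz with $G=\lambda\|W^\circ\|+\sqrt2$. For $W\in\mathcal S$ near $W^\circ$,

$$L(W)=L(W^\circ)+f(W-W^\circ)+\frac\lambda2\|W-W^\circ\|^2.\tag{8}$$

Since $W^\circ$ is not optimal, $f$ takes a negative value.

Put $Y_s=\lambda s(\bar W_s-W^\circ)$ and $g_s=\lambda W^\circ-\bar U_s$. Then

$$Y_s=Y_{s-1}-g_s-\bar P_s,\qquad\|g_s\|\le G,$$

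and $Y_s$ agrees with $\bar V_s$ outside $J$. Fix $c'\in(c,k\rho)$ and let $S=G+c'$.

Choose $r_0>0$ so that three conditions hold on the closed ball of radius $2r_0$ about $W^\circ$. First, (8) is valid. Second, the columns in $J$ are bounded away from zero. Third, every piece inactive at $W^\circ$ lies below its loss by a fixed positive amount.

Given any horizon $n$, suppose that $t$ is large enough and $\|\bar W_t-W^\circ\|\le r_0$. By (6) and (7), the following then hold for $t<s\le t+n$, whichever examples are drawn.

- **(P1)** The selected piece is active at $W^\circ$. Thus $\langle g_s,Z\rangle\le f_{i_s}(Z)$ for all $Z\in\mathcal S$. Moreover, $\langle g_s,Y_{s-1}\rangle\ge f_{i_s}(Y_{s-1})-B$.
- **(P2)** We have $\|P_s\|\le c'$, and no column in $J$ is deleted. Thus pruning sets some columns of $Y$ outside $J$ to zero, and $\|Y_s-Y_{s-1}\|\le S$.
- **(P3)** If column $j_{i_s}$ of $V_{s-1}$ has norm at most $n$, the loss at iteration $s$ is positive.

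The last inequality in (P1) is (6) multiplied by $\lambda(s-1)$. Property (P3) holds once $\lambda t>n$.

In Lemmas 3–5 we assume (P1)–(P3) for as many iterations as the lemma uses. Their constants do not depend on $t$ or on the horizon, so the horizon can be chosen afterwards.

**Lemma 3.** *There are $H>0$ and $n_1$ with the following property. If $|f(Y_t)|\ge H$, there is $\tau\in\{1,\dots,n_1\}$, determined at time $t$, such that $\mathbb E_tf(Y_{t+\tau})\le f(Y_t)-1$.*

*Proof.* We first find $\kappa>0$ such that, whenever $Y$ is supported on a set $I\subseteq A$ and $0<h\le|f(Y)|$, some $Z$ supported on $I$ satisfies

$$f(Z)\le f(Y)-h,\qquad\|Z-Y\|\le h/\kappa.\tag{9}$$

There are finitely many sets $I$, so it suffices to treat one.

If $f(Y)<0$, let $u$ minimize $f$ among unit matrices supported on $I$. Then $f(u)<0$, and $Z=Y+hu/|f(u)|$ works by subadditivity.

If $f(Y)>0$, we use the bound of Hoffman (1952). It states that the distance to the solution set of a feasible finite system of linear inequalities is at most a constant times the largest violation. Hence some $Y'$ supported on $I$ has $f(Y')\le0$ and $\|Y'-Y\|\le f(Y)/\kappa$. By convexity, $Z=Y+\frac h{f(Y)}(Y'-Y)$ works.

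Next set $d_0=0$ and, for $m=0,\dots,b$,

$$e_m=\sqrt b\,d_m,\quad h_m=Ge_m+B+\tfrac{G^2}2+2,\quad\nu_m=\big\lceil(e_m+h_m/\kappa)^2\big\rceil,\quad d_{m+1}=d_m+\nu_m+c'.$$

Let $H=h_b+Ge_b$ and $n_1=\nu_b$.

One of the $b+1$ intervals $(d_m,d_{m+1}]$ contains no column norm of $Y_t$. Fix such an $m$. Let $I$ consist of $J$ and the columns of norm greater than $d_{m+1}$, and let $\hat Y$ be the restriction of $Y_t$ to $I$. Then $\|\hat Y-Y_t\|\le e_m$, so $|f(\hat Y)|\ge h_m$. By (9), there is $Z$ supported on $I$ with

$$f(Z)\le f(Y_t)-B-\tfrac{G^2}2-2,\qquad\|Z-Y_t\|^2\le\nu_m.$$

A gradient step moves a column outside $J$ by at most $1$. The columns in $I\setminus J$ therefore keep norm greater than $c'$ for $\nu_m$ iterations. During this time pruning only zeroes columns outside $I$, which cannot increase the distance to $Z$. By (P1),

$$\mathbb E_{s-1}\|Y_s-Z\|^2\le\|Y_{s-1}-Z\|^2-2\big(f(Y_{s-1})-f(Z)-B\big)+G^2.$$

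Summing over these iterations gives

$$\frac1{\nu_m}\sum_{\tau=0}^{\nu_m-1}\mathbb E_tf(Y_{t+\tau})\le f(Z)+B+\frac{G^2}2+\frac12\le f(Y_t)-1.$$

Some term is at most $f(Y_t)-1$, and it is not the term $\tau=0$. □

The next lemma is where the condition $c<k\rho$ is used.

**Lemma 4.** *For every $h>0$ there is $n_2$ such that, from any state $Y_t$, with conditional probability at least $N^{-n_2}$, we have $f(Y_s)\le f(Y_t)-h$ for some $t<s\le t+n_2$.*

*Proof.* Choose a unit $u\in\mathcal S$ with $f(u)=-\kappa_0<0$, and an integer $m\ge2\sqrt b(c'+1)/\kappa_0$. A *block* consists of $m$ consecutive draws of one example. A *cycle* consists of one block for each example in turn, and has length $\ell=mN$. We show that a fixed number of consecutive cycles forces the decrease.

Consider a block of example $i$, and a column of $A$ after its first deletion in that block. By (P2) the column lies outside $J$. There are three cases.

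1. It is column $j_i$. By (P3) it gains $x_i$ in every remaining iteration of the block. At each later pruning step of the block its norm is at least $k\rho>c'$, so it is not deleted again.
2. It is another column of class $y_i$. Then it stays zero.
3. It belongs to another class. Since $-x_i$ has negative score, the column is pushed only while it is zero. It therefore stays in $\{0,-x_i\}$.

Define $\tilde g_s$ from $g_s$ by omitting the push if it falls on a column already deleted in the current block. Such a column is zero in both $W^\circ$ and $Y_{s-1}$. Hence $\tilde g_s$ also comes from a piece active at $W^\circ$, namely the second piece in (5), and $\langle\tilde g_s,Y_{s-1}\rangle=\langle g_s,Y_{s-1}\rangle$. So $\tilde g_s$ satisfies both inequalities in (P1).

By the three cases, the change of $Y$ over a block differs from $-\sum_s\tilde g_s$ by at most $c'+1$ in each column. For a cycle leading from $Y$ to $Y'$, this gives

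$$Y'=Y-\sum_s\tilde g_s+e,\qquad\|e\|\le N\sqrt b(c'+1)\le\ell\kappa_0/2.\tag{10}$$

All states of the cycle lie within $S\ell$ of $Y$. Therefore, for every $Z\in\mathcal S$,

$$\sum_s\langle\tilde g_s,Y-Z\rangle\ge\ell\big(f(Y)-f(Z)-B-2GS\ell\big).\tag{11}$$

Take an integer $Q$ with

$$\ell\kappa_0Q\ge2\ell(h+B+2GS\ell)+S^2\ell^2+1,$$

and put $Z=Y_t+Qu$. Then $f(Z)\le f(Y_t)-\kappa_0Q$. Suppose that a cycle starts at $Y$ with $f(Y)>f(Y_t)-h$ and $\|Y-Z\|\le Q$. By (10) and (11),

$$\|Y'-Z\|^2-\|Y-Z\|^2\le-2\ell(\kappa_0Q-h-B-2GS\ell)+\ell\kappa_0Q+S^2\ell^2\le-1.$$

The squared distance starts at $Q^2$. Thus one of the first $Q^2+1$ cycles must start with $f(Y)\le f(Y_t)-h$. Take $n_2=(Q^2+1)\ell$. The required sequence of examples has probability $N^{-n_2}$. □

**Lemma 5.** *There is $n$ such that, from any state $Y_t$, some stopping time $t+\tau$ with $1\le\tau\le n$ satisfies $\mathbb E_tf(Y_{t+\tau})\le f(Y_t)-2$.*

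*Proof.* Let $\gamma=(GSn_1)^{-2}$, and take $n_2$ from Lemma 4 with $h=2H+1/\gamma$. Divide time into stages. A stage starting with $|f|\ge H$ lasts for the time given by Lemma 3. Any other stage lasts until $f$ has dropped by $h$ or $n_2$ iterations have passed. Define

$$\chi(v)=\min\big(1,e^{\gamma(v+H)}\big).$$

In a stage of the first kind, the increment $\delta$ of $f$ has conditional mean at most $-1$, and $|\delta|\le GSn_1$. The inequality $e^v\le1+v+v^2$ for $|v|\le1$ shows that $e^{\gamma\delta}$ has conditional mean at most $1$. Hence $\chi(f)$ does not increase in expectation.

In a stage of the second kind, $f$ increases by at most $GSn_2$. The value $\chi(f)$ starts at its maximum $1$, and ends at most $1/e$ with probability at least $N^{-n_2}$.

Let $\Lambda=\lceil2N^{n_2}(GSn_2+1)\rceil$. In either kind of stage, $f+\Lambda\chi(f)$ decreases by at least $1$ in expectation. Since $0\le\chi\le1$, stopping after $\Lambda+2$ stages proves the lemma with $n=(\Lambda+2)\max(n_1,n_2)$. □

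### B.3. From local to global descent

Let $\Omega\subset\mathcal S$ be the compact set of models whose columns have norm at most $1/\lambda$. It contains every $\bar W_t$. Write $\Delta(t)=L(\bar W_t)-L(W^*)$.

**Lemma 6.** *For every $\varepsilon>0$ there are $n$ and $t_1$ with the following property. If $t\ge t_1$ and $\Delta(t)\ge\varepsilon$, some stopping time $t+\tau$ with $1\le\tau\le n$ satisfies*

$$\mathbb E_t\Delta(t+\tau)\le\Delta(t)-\frac1{\lambda t}.$$

*Proof.* Fix $W^\circ\ne W^*$, take $n$ and $\tau$ from Lemma 5, and put $X_s=\bar W_s-W^\circ$. Suppose that $\|X_t\|<r\le r_0$. For large $t$, properties (P1)–(P3) hold for $n$ iterations, and $\|X_s\|\le2r$ at $s=t+\tau$. By (8) and the homogeneity of $f$,

$$\lambda t\big(\Delta(s)-\Delta(t)\big)=f(Y_s)-f(Y_t)-\lambda\tau f(X_s)+\frac{\lambda^2t}2\langle X_s-X_t,X_s+X_t\rangle.$$

By (7), the last two terms total at most $(2\lambda nG+\frac32\lambda^2nK_0)\,r$. Choose $r$ so that this is at most $1$. Lemma 5 then gives the required inequality on the open ball of radius $r$ about $W^\circ$, for all large $t$.

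Finitely many such balls cover $\{W\in\Omega:L(W)\ge L(W^*)+\varepsilon\}$. Take the largest of their horizons and starting times. □

**Lemma 7.** *For every $\varepsilon>0$ there is $K$ such that $\mathbb P(\Delta(T)\ge3\varepsilon)\le Ke^{-T/K}$ for all $T$.*

*Proof.* It suffices to treat large $T$. Take $n$ from Lemma 6, let $\Delta_{\max}=\max_\Omega L-L(W^*)$, and choose $\alpha\in(0,\frac12)$ with

$$\frac1{\lambda n}\ln\frac1{2\alpha}>\Delta_{\max}+\varepsilon.$$

Set $s_0=\lceil\alpha T\rceil$. If $\Delta(s_m)\ge\varepsilon$, let $s_{m+1}$ be the stopping time from Lemma 6. Otherwise let $s_{m+1}=s_m+1$.

Since $L$ is Lipschitz on $\Omega$, (7) gives a constant $K_1$ such that $\Delta$ changes by at most $K_1/T$ over any $n$ iterations after $s_0$. The martingale

$$M_m=\sum_{j<m}\big(\Delta(s_{j+1})-\mathbb E_{s_j}\Delta(s_{j+1})\big)$$

therefore has increments bounded by $2K_1/T$. By the maximal Azuma–Hoeffding inequality, $\max_{m\le T}|M_m|\le\varepsilon/2$ except with probability $2\exp(-\varepsilon^2T/(32K_1^2))$.

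Assume this event, and let $m^*\le T$ be the last index with $s_{m^*}\le T$. Since $\ln(s_{m+1}/s_m)\le n/s_m$ and $s_{m^*}>T-n$,

$$\sum_{m<m^*}\frac1{\lambda s_m}\ge\frac1{\lambda n}\ln\frac{s_{m^*}}{s_0}>\Delta_{\max}+\varepsilon.$$

If $\Delta(s_m)\ge\varepsilon$ held for all $m\le m^*$, Lemma 6 would give $\Delta(s_{m^*})<0$, which is impossible. So there is a last $m\le m^*$ with $\Delta(s_m)<\varepsilon$.

The step following that index adds at most $K_1/T$. All later steps up to $m^*$ have negative conditional mean, so together they add at most $\varepsilon$. The remaining iterations up to $T$ add at most $K_1/T$. Hence $\Delta(T)\le2\varepsilon+2K_1/T<3\varepsilon$. □

### B.4. Completing the proof

If $W^*=0$, no iteration is harmful. Otherwise let $w_{\min}$ be the smallest norm of a non-zero column of $W^*$. If iteration $T$ is harmful, then $\|\bar W_T-W^*\|\ge w_{\min}$, and strong convexity gives $\Delta(T)\ge\lambda w_{\min}^2/2$. Lemma 7 proves the first claim of (a).

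Now apply Lemma 1 with $Z=W^*$. We have $\langle C_t,W^*\rangle=0$ and $\sum_t\|C_t\|\le t_0^2$. Moreover, $\langle P_t,W^*\rangle=0$ unless $t$ is harmful. Thus

$$TR_T\le\frac{4(1+\ln T)}\lambda+\frac{t_0^2}{2\lambda}+2c\,\omega\cdot\#\{\text{harmful iterations}\}.\tag{12}$$

The count has finite expectation, which proves the second claim.

For the third claim, let $Z_t=V_t-\lambda tW^*$. For $t>t_0$,

$$\|Z_t\|^2=\|Z_{t-1}+U_t-\lambda W^*\|^2+2\lambda t\langle P_t,W^*\rangle-\|P_t\|^2.$$

Write $l=\frac1N\sum_il_i$. Convexity of the losses and optimality of $W^*$ give

$$\mathbb E_{t-1}\langle U_t,W_{t-1}-W^*\rangle\le l(W^*)-l(W_{t-1})\le\lambda\langle W^*,W_{t-1}-W^*\rangle.$$

Hence $\mathbb E_{t-1}\langle Z_{t-1},U_t-\lambda W^*\rangle\le0$. By Lemma 2, $\|U_t-\lambda W^*\|^2\le8$, so

$$\mathbb E\|Z_t\|^2\le\mathbb E\|Z_{t-1}\|^2+8+4\lambda c\,\omega\,t\,\mathbb P(t\text{ is harmful}).$$

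The last terms are summable. Therefore $\mathbb E\|Z_T\|^2\le8T+K$, which completes (a).

For (b), toss in advance independent coins with success probabilities $p\beta^{t-1}$. Iteration $t$ duplicates if its coin succeeds and its loss is positive. Almost surely no coin succeeds after some finite $t_0$. Conditionally on the coins, the setting of (a) applies. By the Borel–Cantelli lemma, only finitely many iterations are harmful, and (12) gives the regret bound. In the same way, Lemma 7 gives $\bar W_T\to W^*$. Finally, after $t_0$ the squared norm of $V_t-\bar V_t$ grows by at most $1$ per iteration, because pushed columns have non-negative score. Thus $W_T-\bar W_T\to0$. □

## Appendix C. Proofs of Theorems 2 and 4

Consider the per-copy schedule with $p>0$. Let $\pi_n$ be the duplication probability at the $n$-th iteration with positive loss, and let $\xi_n$ indicate a duplication there. These variables can be generated in advance for all $n$, independently of the data. They form an approximate counter in the sense of Morris (1978). By Jensen's inequality,

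$$\mathbb E\pi_{n+1}=\mathbb E\pi_n-(1-\beta)\mathbb E\pi_n^2\le\mathbb E\pi_n-(1-\beta)(\mathbb E\pi_n)^2.$$

Taking reciprocals and using induction,

$$\mathbb E\xi_n=\mathbb E\pi_n\le\frac1{1/p+(1-\beta)(n-1)}.\tag{13}$$

*Proof of Theorem 2.* Apply Lemma 1 with $\theta_t=t$ and $Z=W^*$. The first terms sum to at most $4(1+\ln T)/\lambda$, and $\langle C_t,W^*\rangle=0$. By Lemma 2,

$$\sum_{t\le T}\langle P_t,W^*\rangle\le c\,\omega\sum_{2\le t\le T,\;k\mid t}\Big(1+\frac1{t-1}\Big)\le c\,\omega\Big(\frac Tk+1+\ln T\Big).$$

It remains to show that $\mathbb E\sum_{t\le T}\|C_t\|\le\mu T$. Under the per-iteration schedule, the expectation is at most $\sum_t(t-1)p\beta^{t-1}=p\beta/(1-\beta)^2$.

For the per-copy schedule, note that the largest column norm of $V_t$ grows by at most $1$ per iteration, and only when the loss is positive. A copy made at the $n$-th such iteration therefore has norm at most $n-1$. By (13), the expectation is at most $\sum_{n\le T}(n-1)\mathbb E\xi_n\le T/(1-\beta)$. □

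*Proof of Theorem 4.* Apply Lemma 1 with $\theta_t=\sqrt t$ and $Z=W^*$. The first terms sum to at most $8\sqrt T/\lambda$. At a pruning step, $\|P_t\|\le c\sqrt t/(t-1)\le2c/\sqrt t$, so pruning contributes at most $4c\,\omega\sqrt T/k$. Each duplication contributes at most $\sqrt T/(2\lambda)$. Comparing the sum of (13) with an integral shows that the expected number of duplications is at most $1+(\ln T)/(1-\beta)$. Adding the three contributions proves the theorem. □

For online GAMM, Lemmas 1 and 2 still apply, since they hold for every run and every assignment. The only change is that $\langle C_t,W^*\rangle$ need not vanish. By Lemma 2 its absolute value is at most $\|C_t\|/\lambda$. The term $\|C_t\|/(2\lambda)$ is therefore replaced by $3\|C_t\|/(2\lambda)$.

## Appendix D. Proof of Theorem 3

We take $D=1$ and two classes. All examples belong to the first class, share one slot, and have inputs in $(0,\sigma]$. The assigned weight lies in $[0,\sigma/\lambda]$, so its score is at most $\sigma^2/\lambda\le\frac12$ and the loss is always positive. On input $x$, the gradient step adds $x$ to the assigned column of $V$ and turns a zero column of the second class into $-x$. If the mean input is $\bar x$, the assigned weight of $W^*$ is $\bar x/\lambda$, and $L(W^*)=1-\bar x^2/(2\lambda)$.

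**(a)** Use the single input $\sigma$. Since $2c<k\sigma$, no column of $V$ of norm at least $k\sigma$ is deleted. The assigned weight therefore equals $\sigma/\lambda$ from the first iteration on. A copy made at iteration $u>k$ stays in $V$ with norm $(u-1)\sigma$. Hence, for $t\ge2$,

$$L(W_{t-1})-L(W^*)\ge\frac{\sigma^2}{2\lambda}\sum_{k<u<t}\xi_u\frac{(u-1)^2}{(t-1)^2}.$$

A direct calculation gives $\mathbb E[1/\pi_{u+1}]=\mathbb E[1/\pi_u]+(1-\beta)/\beta$. By Jensen's inequality,

$$\mathbb E\xi_u\ge\frac1{1/p+(u-1)(1-\beta)/\beta}.$$

The expectation of the sum thus has lower limit at least $\beta/(2(1-\beta))$ as $t\to\infty$. Averaging over $t$ proves (a).

**(c)** Use the single input $\rho$. Starting from zero, $V$ has norm $\rho\sqrt{k^2+k}\le c$ after $k$ iterations, so the greedy rule erases the whole model. If $k=1$, the first pruning step is at $t=2$, where the norm is $\rho\sqrt6\le2c$ and the model is erased as well. Thus $W_t\to0$, and $R_T\to1-L(W^*)=\rho^2/(2\lambda)$.

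If only $c\ge k\rho$ holds, use the rule that deletes just the assigned column. It stays within the budget and gives $\|V_t\|^2=O(t)$. Again $W_t\to0$, with the same limit for $R_T$.

**(b)** Let $r=c/\sqrt{k^2+k}$ and $T=2T'$, where $T'\ge2$ is a multiple of $k$. Present $T'$ inputs equal to $r$, followed by $T'$ inputs equal to $\sigma$.

As in (c), every pruning step in the first half erases the model. The objective at iteration $t\le T'$ is therefore at least $1-O(1/t)$.

In the second half, the assigned column of $V_t$ equals $(t-T')\sigma$. It is never deleted, because $k\sigma>2c$. The objective at iteration $t>T'$ is therefore at least

$$1+\frac{\sigma^2}{2\lambda}\Big(\frac{T'^2}{(t-1)^2}-1\Big).$$

The average over all $T$ iterations is at least $1-\sigma^2/(8\lambda)-o(1)$, while $L(W^*)=1-(\sigma+r)^2/(8\lambda)$. Hence $R_T\ge\sigma r/(4\lambda)-o(1)$. Since $\sigma/\lambda=\omega/\sqrt2$ and $r\ge c/(\sqrt2k)$, this is at least $c\,\omega/(8k)-o(1)$. □
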